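# A Smoothing Method That Converges Superlinearly on Every Second-order Cone Program

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a smoothing Newton method for second-order cone programming, built on the Chen-Harker-Kanzow-Smale function, whose convergence requires no assumption on the data. In exact arithmetic and from any start, its value estimates tend to the primal optimal value, finite or infinite, with R-order greater than one. This includes problems with a duality gap, an unattained optimum, or weakly infeasible constraints. If a primal optimal solution exists, the whole sequence of primal iterates converges to one with the same order. The guaranteed order depends only on the dimensions, and the number of linear systems per iteration is bounded on each instance.

**Keywords:** second-order cone programming, smoothing method, duality gap, global convergence, superlinear convergence.

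## 1. Introduction

Let $K=K_1\times\cdots\times K_n\subset R^d$, where
$$K_i=\{x_i=(x_{i0},x_{i1})\in R\times R^{k_i-1}: x_{i0}\ge\|x_{i1}\|\}.$$
Given $A\in R^{m\times d}$, $b\in R^m$ and $c\in R^d$, the second-order cone program (SOCP) and its dual are
$$(P)\quad \inf\{c^Tx: Ax=b,\ x\in K\},\qquad (D)\quad \sup\{b^Ty: A^Ty+s=c,\ s\in K\}.$$
We write $\mathrm{val}\in[-\infty,+\infty]$ for the optimal value of (P), with $\mathrm{val}=+\infty$ if (P) is infeasible. Smoothing methods apply Newton's method to smooth approximations of the conditions
$$Ax=b,\quad A^Ty+s=c,\quad x,s\in K,\quad x^Ts=0. \tag{1}$$

Chi and Chen [3] proposed such a method using the Chen-Harker-Kanzow-Smale (CHKS) function [7]. They assume that $A$ has full row rank and that (P) and (D) are strictly feasible. They prove that accumulation points of the iterates, if there are any, solve (1). Huang, Hu and Han [10] obtained global convergence of a smoothing algorithm assuming only that the complementarity system is solvable; see [19] for local rates. For strictly feasible pairs, Dai, Diao, Liu and Zhang [5] recently gave a smoothing method with complexity $O(\sqrt n\log(1/\varepsilon))$. For strictly feasible semidefinite programs, Mohammad-Nezhad, Sampourmahani and Terlaky [14] proved superlinear convergence of an interior point method without strict complementarity, under a regularity condition on the predictor.

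All these results need (1) to be solvable, which can fail even when (P) has an optimal solution. Less is known in that case. Some infeasible interior point methods produce values converging to a number between the primal and dual optimal values [20]. Douglas-Rachford splitting identifies many pathological instances [11]. Facial reduction handles all instances, given exact solutions of a sequence of auxiliary conic programs [12, 16], and it can be encoded in an exact dual [9]. We know of no published method with a superlinear rate on all instances.

The method of this paper has the following properties for arbitrary $A,b,c$ and any start.

(i) Its value estimates converge to $\mathrm{val}$. If $\mathrm{val}$ is finite, accuracy $\varepsilon$ is reached after $C_1+C_2\log\log(1/\varepsilon)$ linear systems. Here $C_1$ depends on the instance and the start, and $C_2$ only on the dimensions.

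(ii) If (P) has an optimal solution, the primal iterates converge at the same rate to a point in the relative interior of the optimal set.

(iii) Every accumulation point of the primal-dual iterates solves (1). If (P) is solvable and strictly feasible, in particular under the assumptions of [3], the whole primal-dual sequence converges at the same rate.

These results are asymptotic and assume exact real arithmetic. The order may be very close to one. We claim no polynomial bound of the kind proved in [5], and no finite stopping test.

Combining smoothing with regularization is an established idea [8]. So is updating a smoothing variable from a residual [17]. The effect of the relative size of primal and dual perturbations on the limiting value is studied in [20], and Puiseux expansions of central paths are used in [1, 14]. We add two ingredients. The first is an equation for the smoothing variable that gives the regularized path bounded speed in the barrier metric, whatever the data. The second is an explicit two-point predictor in hemisphere coordinates on each cone. Bounded speed makes this predictor accurate over long steps, with no knowledge of the Puiseux exponents.

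Section 2 states the algorithm and shows that it is well defined. Section 3 proves the convergence theorem and shows that the regularization exponent cannot be lowered.

Throughout, $\|\cdot\|$ is the Euclidean norm and $K^0$ is the interior of $K$. "The dimensions" are $m,k_1,\dots,k_n$. A constant is *absolute* if it depends on nothing, not even the dimensions.

## 2. Preliminaries and Algorithm

Put $\det x_i=x_{i0}^2-\|x_{i1}\|^2$ and
$$B(x)=-\sum_{i=1}^n\log\det x_i,\quad g=\nabla B,\quad G=\nabla^2B,\quad \nu=2n,\quad \Lambda=2\sqrt\nu .$$
For $x\in K^0$ let $\|u\|_x=(u^TG(x)u)^{1/2}$, with dual norm $\|\cdot\|_x^*$. The function $B$ is a logarithmically homogeneous self-concordant barrier, so the following facts hold [15].

**(B1)** $g(x)^Tx=-\nu$ and $\|x\|_x=\|g(x)\|_x^*=\sqrt\nu$. For $u\in K$, $\|u\|_x\le-g(x)^Tu$.

**(B2)** If $\delta=\|u\|_x<1$, then $x+u\in K^0$ and
$$(1-\delta)^2G(x)\preceq G(x+u)\preceq(1-\delta)^{-2}G(x),\qquad \|g(x+u)-g(x)-G(x)u\|_x^*\le\frac{\delta^2}{1-\delta}.$$
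Consequently, a curve starting at $x$ with length $\delta\le1/4$ in the local norms stays within $\|\cdot\|_x$-distance $2\delta$ of $x$.

**(B3)** If $F$ is $B$ plus a convex quadratic and $\|\nabla F(x)\|_x^*\le\delta<1$, then $F$ has a minimizer $p$, and $\|p-x\|_x\le\delta/(1-\delta)$.

Since $K$ is self-dual, $x\pm u\in K$ implies $\|u\|\le\|x\|$. By (B1), $-g(x)\pm u\in K$ whenever $\|u\|_x^*\le1$. Together with (B2), this gives
$$\|u\|\le\|x\|\,\|u\|_x,\qquad \|u\|\le\|g(x)\|\,\|u\|_x^*. \tag{2}$$

We use the CHKS function with its smoothing variable scaled by $\sqrt2$:
$$\phi(x,s,\mu)=x+s-\sqrt{(x-s)^2+8\mu^2\mathbf e}.$$
Squares and roots are taken blockwise in the Jordan algebra of $K$, whose unit is $\mathbf e$ [7]. For $\mu>0$ let $p(v,\mu)=\frac12\big(v+\sqrt{v^2+8\mu^2\mathbf e}\big)$. Since $g(p)=-2p^{-1}$, this is the unique $p\in K^0$ with
$$p+\mu^2g(p)=v. \tag{3}$$
This is the barrier description of smoothing used in [4, 5]. We have $\phi=2(x-p(x-s,\mu))$, so $\phi=0$ exactly when $x\in K^0$ and $s=-\mu^2g(x)$.

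Fix an integer $N\ge1$, numbers $\omega,\kappa>0$ and a point $a\in R^d$. For $t\ge0$ and $z=(x,y,s,\mu)$ with $\mu>0$, define
$$\alpha=\omega e^{-t},\qquad\gamma=\omega e^{-Nt},\qquad R_t(x,y)=\big(\sqrt\alpha\,\kappa,\ \sqrt\alpha\,(x-a),\ \sqrt\gamma\,y\big),$$
$$H_t(z)=\begin{pmatrix}Ax+\gamma y-b\\ A^Ty+s-c-\alpha(x-a)\\ \phi(x,s,\mu)\\ \Lambda\mu-\|R_t(x,y)\|\end{pmatrix}.$$
Let $\mathcal N_t(z)=z-H_t'(z)^{-1}H_t(z)$ be the Newton map. If $x\in K^0$, $\mu>0$ and the first two components of $H_t(z)$ vanish, put
$$\eta_t(z)=\|s/\mu^2+g(x)\|_x^*+\big|\Lambda-\|R_t(x,y)\|/\mu\big|.$$
Otherwise put $\eta_t(z)=\infty$.

The predictor uses the following coordinates. For an interior point $x=(x_0,x_1)$ of a single cone, let
$$r=\sqrt{\det x},\qquad h=(h',w)=(x_1/x_0,\ r/x_0).$$
Then $h$ is a unit vector with last coordinate $w>0$, and $x=(r/w)(1,h')$.

Suppose that iterates $z^j=(x^j,y^j,s^j,\mu_j)$ at times $t_j$ are known for $j\le k$. For $0<T\le1$ put $\hat z_k(T)=z^k$. For $T>1$ and $k\ge1$, put $\tau=T/(t_k-t_{k-1})$. In each block, with $r_j,h_j,w_j$ the coordinates of $x^j$, put
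$$q=\frac{w_k}{w_{k-1}},\quad \chi=q\,\frac{1-q^\tau}{1-q},\quad \tilde h=h_k+\chi(h_k-h_{k-1}),\quad \hat r=r_k\Big(\frac{r_k}{r_{k-1}}\Big)^{\tau},$$
where $\chi=\tau$ if $q=1$. The last coordinate of $\tilde h$ is $\tilde w=w_kq^\tau>0$. Let $\hat x\in K^0$ have block coordinates $(\hat r,\tilde h/\|\tilde h\|)$, and define $\hat z_k(T)=(\hat x,\hat y,\hat s,\hat\mu)$ by
$$\hat\mu=\mu_k\Big(\frac{\mu_k}{\mu_{k-1}}\Big)^{\tau},\qquad \hat y=e^{NT/2}\frac{\hat\mu}{\mu_k}y^k,\qquad \hat s=-\hat\mu^2g(\hat x).$$

**Algorithm 2.1** Let $N=2^{n+1}$, and let $\beta$ be the absolute constant in (7) below.

**Step 0** Choose any $v\in R^d$ and $\mu_0>0$. Put $x^0=p(v,\mu_0)$ and $s^0=x^0-v$. Take $\omega>0$ large enough that
$$y^0=(b-Ax^0)/\omega,\qquad a=x^0+(c-A^Ty^0-s^0)/\omega$$
satisfy $\omega(\|x^0-a\|^2+\|y^0\|^2)<\Lambda^2\mu_0^2$. Define $\kappa>0$ by $\|R_0(x^0,y^0)\|=\Lambda\mu_0$. Put $t_0=0$ and $k=0$.

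**Step 1** Record $x^k$ and the value estimate $f_k=c^Tx^k+4n\mu_k^2$.

**Step 2** Let $l_k$ be the first $l=0,1,2,\dots$ for which $T=2^{-l}(1+t_k)$ and $z=\mathcal N_{t_k+T}(\hat z_k(T))$ satisfy
$$\eta_{t_k+T}(z)\le\beta e^{-T}. \tag{4}$$

**Step 3** With this $T$ and $z$, put $t_{k+1}=t_k+T$. Obtain $z^{k+1}$ by applying $\mathcal N_{t_{k+1}}$ to $z$ a further $l_k+1$ times. Increase $k$ by one and return to Step 1.

**Remark** The left side of the inequality in Step 0 is $O(1/\omega)$, so that step can always be carried out. It gives $H_0(z^0)=0$. Iteration $k$ solves $2(l_k+1)$ linear systems, rejected trials included. The rest of this section holds for every integer $N\ge1$.

Let $p=p(x-s,\mu)$ and $\xi=R_t(x,y)/\|R_t(x,y)\|$. Differentiating (3) shows that $z^+=\mathcal N_t(z)$ is characterized by the two linear equations of $H_t=0$ together with
$$s^++\mu^2g(p)+\mu^2G(p)(x^+-p)+2\mu(\mu^+-\mu)g(p)=0,\qquad \Lambda\mu^+=\xi^TR_t(x^+,y^+). \tag{5}$$
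We measure a displacement $\Delta=(\Delta x,\Delta y,\Delta s,\Delta\mu)$ by
$$|\Delta|_{p,\mu,t}=\|\Delta x\|_p+\frac{(\alpha\|\Delta x\|^2+\gamma\|\Delta y\|^2)^{1/2}}{\mu}+\frac{\Lambda|\Delta\mu|}{\mu}+\frac{\|\Delta s\|_p^*}{\mu^2}, \tag{6}$$
and write $|\Delta|_{z,t}$ for $|\Delta|_{x,\mu,t}$.

**Lemma 2.1** Let $p\in K^0$, $\mu>0$ and $\|\xi\|=1$. Suppose that
$$A\Delta x+\gamma\Delta y=\mu\sqrt\gamma\,\psi_1,\qquad A^T\Delta y+\Delta s-\alpha\Delta x=\mu\sqrt\alpha\,\psi_2,$$
$$\Delta s/\mu^2+G(p)\Delta x+2(\Delta\mu/\mu)g(p)=\psi_3,\qquad \Lambda\Delta\mu-\xi^T(0,\sqrt\alpha\Delta x,\sqrt\gamma\Delta y)=\mu\psi_4.$$
Then $|\Delta|_{p,\mu,t}\le13\psi$, where $\psi=\|\psi_1\|+\|\psi_2\|+\|\psi_3\|_p^*+|\psi_4|$. In particular, $H_t'(z)$ is nonsingular whenever $\mu>0$.

**Proof** Call the four terms of (6) $X,Y,Z,S$, in that order. The first two equations give
$$\Delta x^T\Delta s/\mu^2\ge Y^2-Y(\|\psi_1\|+\|\psi_2\|).$$
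The third, multiplied by $\Delta x^T$, gives $\Delta x^T\Delta s/\mu^2+X^2\le X\|\psi_3\|_p^*+XZ$. The fourth gives $Z\le Y+|\psi_4|$. Hence
$$X^2+Y^2-XY\le\psi\max\{X,Y\},$$
so $X,Y\le2\psi$. Then $Z\le3\psi$, and the third equation gives $S\le\psi+X+Z\le6\psi$. ∎

**Lemma 2.2** For each $t\ge0$, the system $H_t(z)=0$ has exactly one solution $z(t)$ with $\mu>0$. It is smooth in $t$, and
$$|\dot z(t)|_{z(t),t}\le L:=33N\Lambda .$$

**Proof** Fix $t$ and $\mu>0$. The first three equations say that $y=(b-Ax)/\gamma$, that $s=-\mu^2g(x)$, and that $x$ minimizes
$$c^Tx+\frac\alpha2\|x-a\|^2+\frac{1}{2\gamma}\|Ax-b\|^2+\mu^2B(x).$$
They therefore have a unique solution, which is smooth in $\mu$. Its derivative in $\mu$ satisfies the first three equations of Lemma 2.1 with $p=x$, $\Delta\mu=1$ and zero right sides. Thus $X^2+Y^2\le\Lambda X/\mu$, which gives $\|dR_t/d\mu\|=\mu Y\le\Lambda/2$. So $\Lambda\mu-\|R_t\|$ has derivative at least $\Lambda/2$. It is negative for small $\mu$ because $\kappa>0$, and hence it has exactly one zero.

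Smoothness in $t$ follows from the implicit function theorem. Differentiating in $t$ gives the system of Lemma 2.1 for $\dot z$, with
$$\psi_1=N\sqrt\gamma\,y/\mu,\quad\psi_2=-\sqrt\alpha\,(x-a)/\mu,\quad\psi_3=0,\quad|\psi_4|\le N\|R_t\|/(2\mu).$$
Since $\|R_t\|=\Lambda\mu$, we have $\psi\le\frac52N\Lambda$. ∎

**Lemma 2.3** There are absolute constants $\delta_0\in(0,1)$ and $C_0\ge1$ such that the following hold whenever $\eta_t(\bar z)\le\delta\le\delta_0$.

(i) If $|z-\bar z|_{\bar z,t}\le\delta$, then $|\mathcal N_t(z)-\bar z|_{\bar z,t}\le C_0\delta$ and $\eta_t(\mathcal N_t(z))\le C_0\delta^2$.

(ii) $|\bar z-z(t)|_{z(t),t}\le C_0\delta$.

**Proof** All implied constants here are absolute. By (B2), norms based at points within distance $O(\delta)$ of $\bar z$ agree up to a factor $1+O(\delta)$, so we omit base points.

(i) Write
$$s+\mu^2g(x)=(s-\bar s)+(\bar s+\bar\mu^2g(\bar x))+\bar\mu^2(g(x)-g(\bar x))+(\mu^2-\bar\mu^2)g(x).$$
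Each term has dual norm $O(\delta\mu^2)$. For the last one, use $|\mu-\bar\mu|\le\delta\bar\mu/\Lambda$ and $\|g(x)\|_x^*=\Lambda/2$. Applying (B3) to $F(u)=B(u)+\|u-x+s\|^2/(2\mu^2)$ shows that $p=p(x-s,\mu)$ satisfies $\|p-x\|_x=O(\delta)$.

Let $z'$ be any point with $|z'-\bar z|=O(\delta)$. The difference between $s'+\mu'^2g(x')$ and the left side of the first equation in (5), evaluated at $z'$ in place of $z^+$, is
$$(\mu'-\mu)^2g(p)+(\mu'^2-\mu^2)(g(x')-g(p))+\mu^2\big(g(x')-g(p)-G(p)(x'-p)\big).$$
Its dual norm is $O(\delta^2\mu^2)$. With $R=R_t(x,y)$ and $R'=R_t(x',y')$, we have $\|R\|\ge\mu$ and
$$0\le\|R'\|-\xi^TR'\le\frac{\|R'-R\|^2}{2\|R\|}=O(\delta^2\mu).$$

Take $z'=\bar z$. These estimates show that $\Delta=z^+-\bar z$ satisfies the system of Lemma 2.1 with $\psi_1=\psi_2=0$ and $\psi=O(\delta)$. Hence $|z^+-\bar z|=O(\delta)$, and in particular $x^+\in K^0$ and $\mu^+>0$. We may now take $z'=z^+$, which gives $\eta_t(z^+)=O(\delta^2)$.

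(ii) Iterate $\mathcal N_t$ from $\bar z$. For small $\delta_0$, part (i) shows that the $j$-th point has $\eta_t\le2^{-j}\delta$ and that the next step has length $O(2^{-j}\delta)$. The norms at all these points agree up to a factor $\prod_j(1+O(2^{-j}\delta))\le2$. So the points converge, within distance $O(\delta)$ of $\bar z$, to a zero of $\eta_t$. This zero is $z(t)$ by Lemma 2.2. ∎

We fix
$$\beta=\min\{\delta_0/(4C_0),\ 1/(48C_0^3)\}. \tag{7}$$
Any smaller positive number would serve as well.

**Theorem 2.4** For all data, Algorithm 2.1 is well defined. For every $k$,
$$t_{k+1}-t_k\ge T_{\min}:=\frac{\beta}{2L},\qquad\eta_{t_k}(z^k)\le\beta e^{-t_k},\qquad|z^k-z(t_k)|_{z(t_k),t_k}\le e^{-t_k}. \tag{8}$$

**Proof** The third bound follows from the second by Lemma 2.3(ii). The second holds for $k=0$; assume it for $k$.

Let $T\le\beta/L$, so that $\hat z_k(T)=z^k$. The path on $[t_k,t_k+T]$ has length at most $\beta\le1/48$, and $NT\le\beta$. Hence the norms (6) along it agree up to a factor 2. The distance from $z^k$ to $z(t_k+T)$ is therefore at most $2C_0\beta+2\beta\le4C_0\beta$. By Lemma 2.3(i), the left side of (4) is at most $16C_0^3\beta^2\le\beta/3\le\beta e^{-T}$. Thus Step 2 ends with $T\ge T_{\min}$.

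Since $C_0\beta\le1$, each Newton step in Step 3 replaces $\eta/\beta$ by at most its square. The final value of $\eta$ is at most
$$\beta\exp(-2^{l_k+1}T)=\beta e^{-2(1+t_k)}\le\beta e^{-t_{k+1}}.\qquad∎$$

The last lemma of this section is the classical hemisphere model of hyperbolic space, written in our notation.

**Lemma 2.5** In the interior of a single cone,
$$\|dx\|_x^2=2(d\log r)^2+2\|dh\|^2/w^2. \tag{9}$$
For two interior points $x,\bar x$, the quantities $\|\bar x-x\|_x$ and $|\log(\bar r/r)|+\|\bar h-h\|/w$ are within an absolute factor of each other whenever one of them is below a suitable absolute constant.

**Proof** With $J=\mathrm{diag}(1,-I)$, we have $G=4Jxx^TJ/r^4-2J/r^2$. Write $x=ru$ with $u=(1,h')/w$. Then $u^TJu=1$ and $u^TJ\,du=0$, so
$$\|dx\|_x^2=2(dr/r)^2-2\,du^TJ\,du.$$
The relations $\|h'\|^2=1-w^2$ and $h'^Tdh'=-w\,dw$ give $-du^TJ\,du=\|dh\|^2/w^2$. This proves (9).

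If $\|\bar x-x\|_x$ is small, integrate (9) along the segment from $x$ to $\bar x$, noting that $|d\log w|\le\|dh\|/w$. If the other quantity is small, move $\log r$ linearly and $h$ along the shorter great circle arc. In both cases $w$ changes by a factor at most 2, and (B2) gives the comparison. ∎

## 3. Convergence Analysis

We first show that $t_k$ grows geometrically, and then identify the limits of the path. In this section implied constants may depend on the data and on Step 0, but not on $t$, $k$ or $T$. Along the path put
$$\rho(t)=\Lambda\mu(t)=\|R_t(x(t),y(t))\|,\qquad f(t)=c^Tx(t)+\tfrac12\rho(t)^2,\qquad\zeta(t)=\sqrt\gamma\,y(t)/\mu(t).$$
Note that $\frac12\rho^2=4n\mu^2$. The definition of $R_t$ gives
$$1+\|x(t)\|=O(\rho e^{t/2}),\qquad\|Ax(t)-b\|\le\sqrt\gamma\,\rho,\qquad\|\zeta(t)\|\le\Lambda. \tag{10}$$

**Lemma 3.1** There is $\theta\in(0,1]$, depending only on the dimensions, with the following property. Each coordinate of $z(t)$, $f(t)$, $\zeta(t)$, and of $r(t)$ and $h(t)$ in each block, is given for large $t$ by a convergent series $\sum_{j\ge j_0}c_je^{-j\theta t}$ with $j_0\in\mathbb Z$.

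**Proof** Regard such a coordinate as a function of $e^{-t}$ and the parameters $(A,b,c,a,\omega,\kappa)$. By Lemma 2.2 and quantifier elimination [2], its graph is described by sign conditions on a finite list of polynomials that depends only on the dimensions.

Fix the parameters. The resulting plane graph has empty interior, so the product of those polynomials that have not become identically zero vanishes on it. The degree of this product is at most some $D$ depending only on the dimensions. By Puiseux's theorem [6], a continuous branch of such a curve is, for small $e^{-t}$, a convergent Laurent series in $e^{-t/j}$ for some $j\le D$. Take $\theta=1/D!$, with a common $D$ for all coordinates. ∎

Thus if one of these functions is bounded, it converges with error $O(e^{-\theta t})$. If it is unbounded, its reciprocal is $O(e^{-\theta t})$.

**Theorem 3.2** Let $\lambda=\theta/(12L)$. For all large $k$,
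$$1+t_{k+1}\ge(1+\lambda)(1+t_k),\qquad l_k\le\log_2(1/\lambda).$$

**Proof** *Expansions.* Fix a block. By Lemma 3.1, each of $\log r(t)$, $\log w(t)$ and $\log\mu(t)$ is an affine function of $t$ up to $O(e^{-\theta t})$. Also $\zeta(t)=\zeta_\infty+O(e^{-\theta t})$.

Let $-\sigma$ be the slope for $\log w$; it is a multiple of $\theta$. Lemma 2.2 and (9) give $\|\dot h\|\le Lw$. Since $w\le1$, it follows that $0\le\sigma\le L$ and $\|\dot h\|=O(e^{-\sigma t})$. Termwise differentiation now shows that the series of the bounded function $h$ has no term $e^{-j\theta t}$ with $0<j\theta<\sigma$. Therefore
$$h(t)=h_\infty+w(t)h_*+O(w(t)e^{-\theta t}) \tag{11}$$
for constant vectors $h_\infty$ and $h_*$. By (8) and Lemma 2.5, all these expansions also hold with $z^k$ and $t_k$ in place of $z(t)$ and $t$.

*Error of the predictor.* Let $k$ be large, and put $t=t_k$ and $E=e^{-\theta t/2}$. Consider any $T$ with $1<T\le2\lambda(1+t)$, and put $\delta=Te^{LT}E$. Uniformly in such $T$,
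$$e^T\delta^2\le T^2e^{3LT-\theta t}\le(1+t)^2e^{\theta(1-t)/2}\to0. \tag{12}$$

Since $t_{k-1}\ge(t-1)/2$, the factor $e^{-\theta t'}$ is $O(E)$ at each of the times $t'=t_{k-1},\,t,\,t+T$. Also $\tau\le T/T_{\min}$. Linear extrapolation is exact on affine functions. Hence $\log\hat r$, $\log\tilde w$ and $\log\hat\mu$ differ by $O(TE)$ from $\log r$, $\log w$ and $\log\mu$ at time $t+T$.

If $\sigma>0$, then $q\le e^{-\sigma T_{\min}}(1+O(E))$ stays below a constant less than 1, so $\chi=O(q)$. If $\sigma=0$, then $q=1+O(E)$ and $\tau E\to0$, so the mean value theorem gives $\chi=O(\tau)$. In both cases $q=O(1)$ and $0\le\chi=O(Tq)$. Using (11) at the two iterates, we get
$$\tilde h=h_\infty+\tilde wh_*+O\big(E((1+\chi)w_k+\chi w_{k-1})\big)=h_\infty+\tilde wh_*+O(TEw_k).$$
Now $w_k=O(e^{LT}w(t+T))$. Comparison with (11) at time $t+T$ gives
$$\|\tilde h-h(t+T)\|=O(\delta\,w(t+T)).$$
Normalizing $\tilde h$ at most doubles this error.

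Write $(x,y,s,\mu)=z(t+T)$, and evaluate $\alpha,\gamma$ at $t+T$. We have $|\hat\mu-\mu|=O(\delta\mu)$, and Lemma 2.5 gives $\|\hat x-x\|_x=O(\delta)$. By (B1) and (B2), $\|\hat s-s\|_x^*=O(\delta\mu^2)$. By (2) and (10), $\sqrt\alpha\|\hat x-x\|=O(\delta\mu)$. Finally,
$$\sqrt\gamma\,(\hat y-y)=\hat\mu(\zeta_\infty+O(E))-\mu(\zeta_\infty+O(E))=O(\delta\mu).$$
Hence $|\hat z_k(T)-z(t+T)|_{z(t+T),t+T}=O(\delta)$.

*Acceptance.* By Lemma 2.3(i), the left side of (4) is $O(\delta^2)$. By (12), the test therefore holds for every $T\in(1,2\lambda(1+t)]$ once $k$ is large. One of the numbers $2^{-l}$, $l\ge0$, lies in $(\lambda,2\lambda]$, and $\lambda(1+t)>1$ for large $k$. So $2^{-l_k}>\lambda$. ∎

To identify the limits we need a Hölder error bound. The bound and its proof by facial reduction go back to Sturm [18] and Luo and Sturm [13]. We include the argument because the exact exponent matters here.

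**Lemma 3.3** Let $\mathcal C=Q\times K_1\times\cdots\times K_j$, where $Q$ is a polyhedral cone, and let $V$ be a linear subspace. There is a constant $C$ such that
$$\mathrm{dist}(x,\mathcal C\cap V)\le C\,\mathrm{dist}(x,V)^{2^{-j}}\|x\|^{1-2^{-j}}\qquad(0\ne x\in\mathcal C).$$

**Proof** By homogeneity assume $\|x\|=1$, and put $\delta=\mathrm{dist}(x,V)\le1$. Let $W$ be the polyhedral cone of points of $V$ whose first component lies in $Q$. Hoffman's bound for linear inequalities gives $u\in W$ with $\|u-x\|=O(\delta)$. This settles $j=0$, and we continue by induction.

If some $\bar u\in W$ has $\bar u_i\in K_i^0$ for all $i$, then $u+C'\delta\bar u\in\mathcal C\cap V$ for a suitable constant $C'$, and we are done.

Otherwise, separation gives vectors $p_i\in K_i$, not all zero, with $\sum_ip_i^Tu_i\le0$ on $W$. Choose $i$ with $p_i\ne0$. Then $p_i^Tx_i=O(\delta)$. Replacing $K_i$ by the face $F=K_i\cap p_i^\perp$ leaves $\mathcal C\cap V$ unchanged.

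If $p_i\in K_i^0$, then $F=\{0\}$ and $\|x_i\|=O(\delta)$. If not, scale $p_i$ to $(1,p')$ with $\|p'\|=1$. Then $F$ is the ray through $(1,-p')$, and
$$\|x_i-x_{i0}(1,-p')\|^2\le2x_{i0}\,p_i^Tx_i=O(\delta).$$
In both cases $F$ is polyhedral and $\mathrm{dist}(x_i,F)=O(\sqrt\delta)$. Project $x_i$ onto $F$, absorb $F$ into $Q$, and apply the induction hypothesis. ∎

We can now prove the main result.

**Theorem 3.4** Let $A,b,c$ and the choices in Step 0 be arbitrary. Let $\lambda>0$ be the constant of Theorem 3.2, which depends only on the dimensions. All but finitely many iterations of Algorithm 2.1 solve at most $2+2\log_2(1/\lambda)$ linear systems. There is $c_0>0$ such that the following hold as $k\to\infty$, with $\varepsilon_k=\exp(-c_0(1+\lambda)^k)$.

(i) $f_k\to\mathrm{val}$. If $\mathrm{val}=\pm\infty$, then $1/|f_k|=O(\varepsilon_k)$. If $\mathrm{val}$ is finite, then
$$|f_k-\mathrm{val}|+|c^Tx^k-\mathrm{val}|+\|Ax^k-b\|+\mu_k=O(\varepsilon_k).$$

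(ii) Every $x^k$ lies in $K$, and $Ax^k\to b$ if and only if $b$ lies in the closure of $AK$.

(iii) If (P) has an optimal solution, then $\|x^k-x^*\|=O(\varepsilon_k)$ for some $x^*$ in the relative interior of the optimal set. If (P) is feasible but has no optimal solution, then $\|x^k\|\to\infty$.

(iv) Every accumulation point of $(x^k,y^k,s^k)$ solves (1). If (P) has an optimal solution and a feasible point in $K^0$, then $(x^k,y^k,s^k)$ converges to a solution of (1) with error $O(\varepsilon_k)$.

**Proof** Theorem 3.2 gives the count of linear systems, and $e^{-\theta t_k}=O(\varepsilon_k)$ for a suitable $c_0$. We first derive three groups of estimates.

*Iterates and path.* At $t=t_k$, (2), (8) and (10) give
$$\begin{gathered}\|x^k-x(t)\|\le e^{-t}\|x(t)\|,\quad\|s^k-s(t)\|\le e^{-t}\|s(t)\|,\quad|\mu_k-\mu(t)|\le e^{-t}\mu(t),\\ \|Ax^k-b\|=O(\sqrt\gamma\,\rho),\qquad|f_k-f(t)|=O(\rho e^{-t/2}+\rho^2e^{-t}).\end{gathered}\tag{13}$$

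*An upper estimate.* Let $u\in K$. On the path put $R=R_t(x,y)$ and $R_u=R_t(u,(b-Au)/\gamma)$. The two linear equations give
$$s^T(x-u)=c^T(x-u)+R^T(R-R_u).$$
Here $s^Tx=\nu\mu^2=\rho^2/4$ and $R^TR_u\le\rho^2/4+\|R_u\|^2$. Hence
$$f(t)+s(t)^Tu\le c^Tu+\alpha(\kappa^2+\|u-a\|^2)+\|Au-b\|^2/\gamma. \tag{14}$$
Since $s(t)^Tu\ge0$, taking $u$ feasible shows that $\limsup f(t)\le\mathrm{val}$.

*A lower estimate.* Put $P=2^n$, so that $N=2P$. Apply Lemma 3.3 to the point $(1,x(t))$, the cone $R_+\times K$ and the subspace $\{(\tau',x'):Ax'=\tau'b\}$. By (10), this point has norm $O(\rho e^{t/2})$ and distance $O(\rho e^{-Pt})$ from the subspace. We obtain $\tau'\ge0$ and $x'\in K$ with
$$Ax'=\tau'b,\qquad|\tau'-1|+\|x'-x(t)\|=O\big(\rho e^{-(1+1/P)t/2}\big). \tag{15}$$

(i) Suppose that (P) is infeasible. Then $\tau'=0$, so (15) gives $e^{(1+1/P)t/2}=O(\rho)$. By (10), $c^Tx(t)=o(\rho^2)$. By (13), $f_k=(\frac12+o(1))\rho(t_k)^2$. Thus $f_k\to+\infty$ and $1/f_k=O(e^{-t_k})$.

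Suppose that $\mathrm{val}=-\infty$. Then $f(t)\to-\infty$, and $1/|f(t)|=O(e^{-\theta t})$ by Lemma 3.1. For large $t$ we have $\rho^2/2\le-c^Tx(t)=O(\rho e^{t/2})$, so $\rho=O(e^{t/2})$. By (13), $f_k-f(t_k)=O(1)$, and the claim follows.

Suppose that $\mathrm{val}$ is finite. Then $c^Tx'\ge\tau'\,\mathrm{val}$. This includes the case $\tau'=0$, in which $x'$ is a recession direction of the feasible set. By (15), $c^Tx(t)\ge\mathrm{val}-C\rho e^{-t/2}$ for a constant $C$. Therefore
$$f(t)\ge\mathrm{val}+\rho^2/4-C^2e^{-t}. \tag{16}$$
Since $\limsup f(t)\le\mathrm{val}$, we get $f(t)\to\mathrm{val}$ and $\rho(t)\to0$. Both errors are $O(e^{-\theta t})$ by Lemma 3.1, and (13) completes the proof of (i).

(ii) We have $x^k\in K^0$ because $\eta_{t_k}(z^k)$ is finite. This also gives the "only if" part. Conversely, (10) gives $|c^Tx(t)|\le\rho^2/4+O(e^t)$. Multiplying (14) by $\gamma$ and using $\gamma e^t\to0$, we obtain
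$$\limsup_{t\to\infty}\gamma\rho^2\le4\|Au-b\|^2\qquad\text{for every }u\in K.$$
If $b$ lies in the closure of $AK$, then $\gamma\rho^2\to0$, and (13) gives $Ax^k\to b$.

(iii) Let $u$ be optimal. By (14) and (16),
$$\rho^2/4+s(t)^Tu=O(e^{-t}), \tag{17}$$
with a constant depending on $u$. By (10), $x(t)$ is bounded. It therefore converges to some $x^*$ with error $O(e^{-\theta t})$. By (13), $\|x^k-x^*\|=O(\varepsilon_k)$, and $x^*$ is optimal by (i).

Since $\rho^2\ge\alpha\kappa^2$, we have $e^{-t}=O(\mu^2)$. So (B1) and (17) give $\|u\|_{x(t)}\le s(t)^Tu/\mu^2<C_u$ for some constant $C_u>1$. By (B2) and passage to the limit, $x^*-u/C_u\in K$. The point $(C_ux^*-u)/(C_u-1)$ is then optimal. Thus the segment from any optimal $u$ to $x^*$ extends beyond $x^*$ within the optimal set, which places $x^*$ in its relative interior.

If (P) is feasible, then by (i) and (ii) any accumulation point $\bar x$ of $\{x^k\}$ is feasible and satisfies $c^T\bar x\le\lim f_k=\mathrm{val}$. When there is no optimal solution, no such point can exist, so $\|x^k\|\to\infty$.

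(iv) By (8) and (B1), we have $s^k\in K$, $(x^k)^Ts^k\le(\nu+\sqrt\nu)\mu_k^2$ and $(\Lambda-1)\mu_k\le\|R_{t_k}(x^k,y^k)\|$. Along a convergent subsequence the last norm tends to zero, because $\alpha,\gamma\to0$. Passing to the limit in these relations and in the two linear equations gives (1).

Now let (P) be solvable, and let $u\in K^0$ be feasible. By (14), $s(t)^Tu$ is bounded, and hence so is $s(t)\in K$. Then $A^Ty(t)=c+\alpha(x(t)-a)-s(t)$ is bounded. The vector $y(t)=(b-Ax(t))/\gamma$ lies in the range of $A$, on which $A^T$ is injective. So $y(t)$ is bounded too, and the path converges with error $O(e^{-\theta t})$.

The vector $y^k-y(t_k)$ also lies in the range of $A$, and
$$A^T(y^k-y(t_k))=\alpha(x^k-x(t_k))-(s^k-s(t_k)).$$
Together with (13), this transfers the convergence and its rate to the iterates. ∎

The count $C_1+C_2\log\log(1/\varepsilon)$ stated in the introduction follows from the form of $\varepsilon_k$. The limits in (i)–(iii) also distinguish five cases: solvable, finite but unattained, unbounded, weakly infeasible ($b\in\mathrm{cl}(AK)\setminus AK$), and strongly infeasible ($b\notin\mathrm{cl}(AK)$).

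Finally, $2^{n+1}$ is the smallest integer exponent for which the algorithm is correct on all instances with $n$ cones.

**Proposition 3.5** For every $n\ge1$ there are an infeasible instance with $n$ three-dimensional cones and an admissible choice in Step 0 such that the algorithm, run with any integer $1\le N<2^{n+1}$, has $f_k\to-\infty$.

**Proof** Write $x_i=(p_i+q_i,\ p_i-q_i,\ 2\xi_i)$. Then $x_i\in K_i$ means $p_i,q_i\ge0$ and $\xi_i^2\le p_iq_i$. Minimize $-(2n+2)p_1$ subject to
$$p_1=\dots=p_n,\qquad\xi_1=1,\qquad\xi_{i+1}=q_i\ \ (i<n),\qquad q_n=0.$$
This is a repeated-squaring chain of the kind used in [18]. It is infeasible, since $q_n=0$ forces $\xi_n=\dots=\xi_1=0$.

Scale the equations by a factor at most 1 so that $\|A\|\le1/2$. Take $v=0$, so that $x^0=s^0=\sqrt2\mu_0\mathbf e$. With $\omega=1$, as $\mu_0\to\infty$,
$$\|x^0-a\|^2+\|y^0\|^2\le\Big(\frac{25}{16}+\frac14+o(1)\Big)2n\mu_0^2<8n\mu_0^2=\Lambda^2\mu_0^2.$$
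Hence $\omega=1$ is admissible for a large $\mu_0$, which we fix.

Let $u\in K$ have $p_i=e^t$, $q_i=e^{(1-2^i)t}$ and $\xi_i=e^{(1-2^{i-1})t}$. Then $\|u\|^2=2ne^{2t}+O(1)$ and
$$\|Au-b\|^2/\gamma\le e^{(N+2-2^{n+1})t}\le e^t.$$
The estimates (10), (13) and (14) hold for every $N\ge1$. By (14), $f(t)\le(-1+o(1))e^t$. As in the case $\mathrm{val}=-\infty$ above, this gives $\rho=O(e^{t/2})$ and $f_k-f(t_k)=O(1)$. Since $t_k\to\infty$ by Theorem 2.4, $f_k\to-\infty$. ∎
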